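# Local module identification with blocking nodes: unstable noise models and loss of consistency under feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dynamic network with correlated noise, confounding variables can be handled by adding blocking nodes to the predictor inputs of the direct identification method. The consistency results for this method assume that the resulting setup has a stable noise model. In this paper we ask whether it does, and what happens otherwise. We consider the single-output, full input setup, for stable networks with strictly proper modules, full-rank noise and a stable unmeasured part. It is shown that blocking can require an unstable noise model under arbitrarily weak noise correlation, and a sharp bound on the unstable poles is given in terms of the peak coherence. If there is a strictly unstable pole and the output node lies on a loop, then generically the globally optimal fit with a stable noise model fails: the asymptotic estimate of the target module diverges in $H^2$ norm as the model orders grow. This leads to a necessary and sufficient graphical condition for the method to recover the target in all networks with a given topology and correlation structure. A modified parametrization restores consistency with the same measured signals.

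## I. INTRODUCTION

Dynamic networks describe node signals that are interconnected by linear systems, called modules. A central identification problem is to estimate one module from a limited number of node signals. Research on this problem has addressed identifiability [8], signal selection for Wiener filters [6], [7], and prediction error methods [4], [5], [9]. Among the latter, the direct method is attractive because it tolerates feedback, provided that the noise is modelled correctly.

When disturbances are correlated, an unmeasured signal may affect both the input and the output of the target module. A remedy developed in [1]–[3] is to measure a *blocking node* on the confounding path and to use it as an additional predictor input. Under graphical conditions the target module is left invariant, while the noise model and the other estimated modules are transformed.

This transformation inverts a diagonal block of a minimum-phase spectral factor. Such a block need not be minimum-phase itself. We therefore ask: *can a blocking node make the required noise model unstable, and does that affect the target module?*

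For the single-output setup we show that the first can happen whenever a blocking node is confounded with the output, and we determine how unstable the noise model can be. The effect on the target depends on feedback. If the output node lies on no loop, the target is still recovered. If it lies on a loop, the estimate generically diverges as the model set is enlarged.

Section II defines the setup and Section III reviews available results. Sections IV and V introduce the concepts and the optimal predictor. Section VI presents the main results, followed by examples and conclusions. The longer proofs are collected in the appendices.

## II. NETWORK AND IDENTIFICATION SETUP

Transfer functions are written as real rational functions of the *delay* $z=q^{-1}$. Let $\mathbb D$ be the open unit disc and $\mathbb T$ the unit circle. A transfer function is *stable* if it has no poles in $|z|\le1$, *strictly proper* if it vanishes at $z=0$, and *monic* if it equals one there. The Hardy space of functions with real, square-summable Taylor coefficients is $H^2$, with norm $\|\cdot\|_2$.

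Following [1], the network is
$$w=Gw+v. \tag{1}$$
The *topology* specifies which off-diagonal entries of $G$ may be nonzero. The *correlation structure* specifies the pairs $k\leftrightarrow l$ for which the entry $(k,l)$ of the spectrum $\Phi_v$ may be nonzero. Stationary excitation that is not used by the predictor is included in $v$.

The target module is $G_{ji}$. The output $w_j$ is predicted from inputs $w_{\mathcal D}$, where $\mathcal D=\mathcal A\cup\mathcal B$. The set $\mathcal A\ni i$ consists of all in-neighbors of $j$. The set $\mathcal B$ of blocking nodes is disjoint from $\mathcal A\cup\{j\}$. The remaining nodes, $\mathcal Z$, are unmeasured.

**Assumption 1.** $G$ is stable and strictly proper, $(I-G)^{-1}$ and $(I-G_{\mathcal{ZZ}})^{-1}$ are stable, and $\Phi_v$ is rational, bounded and positive definite on $\mathbb T$.

A *network* is a pair $(G,\Phi_v)$ that has the given zero patterns and satisfies Assumption 1. Networks are compared in the supremum norm on $\mathbb T$. A property is *generic* if it holds on an open dense set of networks.

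The direct method minimizes the sample variance of
$$\varepsilon=\bar H^{-1}\,[\,w_j-\bar G\,w_{\mathcal D}\,]. \tag{2}$$
We call $(\bar G,\bar H)$ a *stable model* if $\bar G$ is stable and $\bar H$ is monic, stable and stably invertible. For such $\bar H$, stability of $\bar G$ is equivalent to stability of the predictor. As in [1], the predictor may use $w_{\mathcal D}$ up to the current time. The entry of $\bar G$ that multiplies $w_i$ is denoted by $\bar G_{ji}$.

Write $V=\mathbb E\,\varepsilon^2$. Statements about the estimate $\hat\theta_N$ from $N$ samples assume the standard conditions of [10, Ch. 8], including a smooth and uniformly stable parametrization over a compact set. Then $\hat\theta_N$ converges with probability one to the set of global minimizers of $V$ [10, Thm. 8.2].

## III. AVAILABLE RESULTS

The following results are closest to the problem.

- Blocking is treated in [3] for uncorrelated disturbances and in [1], [2] for correlated ones. The consistency theorems of [1], [2] assume that the transformed system is in the model set, with a stable and stably invertible noise model. The existence of such a representation is asserted in [2, Prop. 1].
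- The graphical conditions in [6], [7] concern Wiener filters. They do not address a stability constraint on the noise model.
- Feedback representations of stationary processes can have unstable blocks [13]. A related condition on a block of the innovation filter occurs in [14].
- An incorrect noise model can bias the direct method in closed loop [11]. Model structures for plants that are known to be unstable are given in [12].

The next example shows that the assumption in the first item can be impossible to meet.

**Example 1.** Let $e_1,e_2,e_3$ be independent white noises of unit variance, let $\sigma>0$, and consider
$$
\begin{aligned}
w_1&=\tfrac12 z\,w_2+z\,w_3+v_1, & v_1&=\sigma e_1,\\
w_2&=z\,w_1+v_2, & v_2&=e_2+z\,e_3,\\
w_3&=v_3, & v_3&=-2z\,e_2+(1-2z^2)e_3 .
\end{aligned}
$$
The network is stable. The noise filter of $(v_2,v_3)$ is monic with determinant one, so it is minimum-phase. For the target $G_{21}=z$, node $3$ blocks the confounding path. The choice $\mathcal A=\{1\}$, $\mathcal B=\{3\}$ meets the graphical, delay and excitation conditions of [1, Thm. 1]. However, $e_2=(1-2z^2)v_2-zv_3$, so the transformed system is
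$$w_2=z\,w_1+\frac{z}{1-2z^2}\,w_3+\frac1{1-2z^2}\,e_2 .$$
It has poles at $q=\pm\sqrt2$.

## IV. CONCEPTS AND NOTATION

A directed path is *unmeasured* if all its intermediate nodes are in $\mathcal Z$. This includes single edges. A node $k$ *feeds* a measured node $m$ if $k=m$, or if $k\in\mathcal Z$ has an unmeasured path to $m$.

**Definition 1.** Two measured nodes are *confounded* if they are fed by nodes $k$ and $l$, respectively, with $k=l$ or $k\leftrightarrow l$. Blocking is *active* if some node of $\mathcal B$ is confounded with $j$.

Throughout we impose the selection conditions of [1, Assumption 1 and Property 1], stated for a single output and in terms of $\Phi_v$.

**Assumption 2.** No node of $\mathcal A$ is confounded with a node of $\{j\}\cup\mathcal B$. There is no unmeasured path from $i$ or $j$ to $\mathcal B$.

Whenever $\mathcal B$ is needed to remove confounding between $\mathcal A$ and $j$, blocking is active. Indeed, the first blocking node on the confounding path is confounded with $j$.

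To separate the effect of the stability constraint from that of a low model order, we let the orders grow.

**Definition 2.** Let $V_*$ be the infimum of $V$ over all stable models. A *minimizing sequence* is a sequence of stable models with $V\to V_*$. The direct method *recovers the target* if $\bar G_{ji}\to G_{ji}$ in measure on $\mathbb T$ along every minimizing sequence.

For increasing model sets that exhaust the stable models, the asymptotic ($N\to\infty$) estimates form a minimizing sequence.

## V. THE OPTIMAL PREDICTOR

Let $w_m$ collect the measured signals $w_j,w_{\mathcal B},w_{\mathcal A}$, and let $\Phi$ be their spectrum. Eliminating $w_{\mathcal Z}$ from (1) gives
$$Pw_m=\breve v, \tag{3}$$
where
$$
\begin{aligned}
P&=I-G_{mm}-G_{m\mathcal Z}(I-G_{\mathcal{ZZ}})^{-1}G_{\mathcal Zm},\\
\breve v&=v_m+G_{m\mathcal Z}(I-G_{\mathcal{ZZ}})^{-1}v_{\mathcal Z}.
\end{aligned}
$$
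Assumptions 1 and 2 have the following consequences.

- $P$ and $P^{-1}=[(I-G)^{-1}]_{mm}$ are stable, $P(0)=I$, and $\Phi>0$ on $\mathbb T$.
- Row $j$ of (3) reads $w_j-G_{j\mathcal A}w_{\mathcal A}=v_j$.
- $P_{\mathcal Bi}=0$ and $P_{\mathcal Bj}=0$.
- The process $\breve v_{\mathcal A}$ is uncorrelated with $(v_j,\breve v_{\mathcal B})$.

We write $g=-P_{\mathcal Aj}$ for the feedback from $w_j$ to $w_{\mathcal A}$. It is strictly proper.

Let $\Psi$ be the spectrum of $(v_j,\breve v_{\mathcal B})$. Factorize $\Psi=\tilde H\tilde H^*$ with $\tilde H$ and $W=\tilde H^{-1}$ stable. After right multiplication by a constant orthogonal matrix we may assume $\tilde H_{\mathcal Bj}(0)=0$. Then also $W_{\mathcal Bj}(0)=0$. Define
$$F^0=W_{jj}/W_{jj}(0).$$

**Proposition 1.** Let $\xi(t)$ be the error of the best linear prediction of $w_j(t)$ from $w_j$ up to time $t-1$ and $w_{\mathcal D}$ up to time $t$. Then
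$$\xi=F^0w_j-K^0w_{\mathcal D},\qquad K^0_i=F^0G_{ji}, \tag{4}$$
with $K^0$ stable, and these filters are unique. The zeros of $F^0$ in $|z|\le1$ are those of $\det\tilde H_{\mathcal{BB}}$. A stable model with $\varepsilon=\xi$ exists if and only if there are no such zeros.

**Proof:** See Appendix I.

The required noise model is thus $1/F^0$. A zero $z_0\in\mathbb D$ of $F^0$ is an unstable pole $q=1/z_0$ of that model.

We also need the two-sided Wiener filter
$$J=\Phi_{j\mathcal D}\Phi_{\mathcal{DD}}^{-1}.$$
Its entry $J_i$ is rational and bounded on $\mathbb T$. It is *noncausal* if $J_i\notin H^2$.

**Proposition 2.** If $j$ lies on a loop of the topology, then $J_i$ is generically noncausal. If $\mathcal A=\{i\}$, then $J_i$ is noncausal in every network with $g\ne0$.

**Proof:** See Appendix II.

## VI. MAIN RESULTS

We first determine the behavior of the direct method in a given network. Call a stable model *destabilizing* if replacing row $j$ of $P$ by $[\,1\ \ {-\bar G}\,]$ gives a matrix without a stable inverse.

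**Theorem 1.** Let Assumptions 1 and 2 hold.

1. If $F^0$ has no zero in $\mathbb D$, or if $j$ lies on no loop, then the direct method recovers the target.
2. If $F^0$ has a zero in $\mathbb D$ and $J_i$ is noncausal, then every minimizing sequence has the following properties:
   - (a) $\|\bar G_{ji}\|_2\to\infty$.
   - (b) Every subsequence has a further subsequence along which $\bar G_{ji}$ converges almost everywhere on $\mathbb T$, to a function that differs from $G_{ji}$ at almost every frequency.
   - (c) All but finitely many of its models are destabilizing.

**Proof:** See Appendix III.

By Proposition 2, the two cases together cover generic networks. Property (b) shows that the error is not confined to narrow resonances.

Property (a) also has a finite-order form. For every $\beta$ there is an $\eta>0$ such that all stable models with $V<V_*+\eta$ satisfy $\|\bar G_{ji}\|_2>\beta$. If a parametrized set of stable models contains one such model, then with probability one $\|\bar G_{ji}(\hat\theta_N)\|_2>\beta$ for all large $N$.

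The failure concerns the global minimum. Among models that keep the network stable, the true target is always preferred.

**Proposition 3.** For each network there is a $c>0$ with the following property. Every stable, non-destabilizing model can be replaced by another such model that has the exact target module and lowers $V$ by at least $c\,\|\bar H^{-1}(\bar G_{ji}-G_{ji})\|_2^2$.

**Proof:** See Appendix III.

Excluding destabilizing models requires knowledge of the other rows of $P$, which the single-output method does not estimate.

Next we determine how much correlation is needed for an unstable pole. The *peak coherence* $\rho\in[0,1)$ of $v_j$ and $\breve v_{\mathcal B}$ is defined by
$$\rho^2=\max_{\mathbb T}\frac{\Psi_{j\mathcal B}\Psi_{\mathcal{BB}}^{-1}\Psi_{\mathcal Bj}}{\Psi_{jj}} .$$
For $0<x<1$, let $\mu(x)$ be the Grötzsch modulus: $\mathbb D\setminus[0,x]$ is conformally equivalent to the annulus $1<|u|<e^{\mu(x)}$. The function $\mu$ decreases from $\infty$ to $0$, and
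$$\mu(x)=\frac\pi2\,\frac{\mathbf K(\sqrt{1-x^2})}{\mathbf K(x)},$$
where $\mathbf K$ is the complete elliptic integral of the first kind [19, Ch. II].

**Theorem 2.** Let Assumptions 1 and 2 hold. Every zero $z_0\in\mathbb D$ of $F^0$ satisfies
$$\rho\ \ge\ \tanh\mu(|z_0|). \tag{5}$$
The bound is sharp in every setup with active blocking. For all $x\in(0,1)$ and $\rho'\in(\tanh\mu(x),1)$ there is a network with $\rho<\rho'$ and $F^0(x)=0$.

**Proof:** See Appendix IV.

Combining these results gives a condition on the graphs alone.

**Theorem 3.** Fix a topology, a correlation structure and a selection that satisfies Assumption 2. The direct method recovers the target in every network if and only if blocking is inactive or $j$ lies on no loop.

If blocking is active and $j$ lies on a loop, then for every $\rho'>0$ there is a nonempty open set of networks with $\rho<\rho'$ on which conclusions (a)–(c) of Theorem 1 hold.

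**Proof:** If blocking is inactive, then $\rho=0$, so $F^0$ has no zero in $\mathbb D$ by (5). Sufficiency therefore follows from part 1 of Theorem 1.

Now let blocking be active and let $j$ lie on a loop. Since $\mu(x)\to0$ as $x\to1$, Theorem 2 provides a network with $\rho<\rho'$ for which $F^0$ has a zero in $\mathbb D$.

Both properties are open. This is clear for the first. For the second, $(F^0,K^0)$ minimizes a coercive quadratic form over a fixed closed affine space of $H^2$ rows, and the form depends continuously on the network. Hence $F^0$ is continuous in $H^2$, and its zero persists by Rouché's theorem.

Intersect this nonempty open set with the open dense set of Proposition 2, and apply part 2 of Theorem 1. $\square$

Being open, this set contains networks in which all permitted modules and cross-spectra are nonzero.

The problem can be removed without additional signals. As in [12], we keep the predictor stable and drop stability of the noise model.

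**Proposition 4.** Let Assumptions 1 and 2 hold, and replace (2) by
$$\varepsilon=F(\theta)\,[\,w_j-G_{ji}(\theta)w_i\,]-\sum_{k\in\mathcal D\setminus\{i\}}K_k(\theta)w_k .$$
Here all filters are stable and $F(\theta)$ is monic, with no restriction on its zeros. For every network, the filters in (4) define a finite-order model of this form. If the model set contains it, then $G_{ji}(\hat\theta_N)$ is consistent.

**Proof:** The first claim is Proposition 1. If that model is in the set, every minimizer of $V$ has $\varepsilon=\xi$. Uniqueness of the filters gives $F(\theta)=F^0$ and $F^0G_{ji}(\theta)=F^0G_{ji}$. $\square$

## VII. EXAMPLES

We first show that inconsistency can already occur at low orders, with the correct order for the target module.

**Example 2.** Take Example 1 with $\sigma=1/25$, and put $d=1-z^2/2$. Then $d\,w_1=\frac12zv_2+zv_3+v_1$. The stable model
$$\bar G_{21}=4z,\qquad \bar G_{23}=\frac{z-3z^2}{d},\qquad \bar H=\frac1d \tag{6}$$
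gives $\varepsilon=e_2-3zv_1$. Hence $V=1+9/625<1+1/51$.

Consider any stable model with $V<1+1/51$. Its prediction error is a stable filter of $(v_1,v_2,v_3)$, and the coefficient of $v_2$ is
$$\tilde F=\frac{1-z\bar G_{21}/2}{\bar H\,d}.$$
Write the part of $\varepsilon$ that does not involve $v_1$ as $(1+a)e_2+be_3$. Then $a(0)=0$ and $\|a\|_2^2+\|b\|_2^2<1/51$. Since $e_3=2zv_2+v_3$, we have
$$\tilde F=(1+a)(1-2z^2)+2zb .$$
If $f\in H^2$ and $f(0)=0$, the Cauchy–Schwarz inequality gives $|f(z)|\le\sqrt3\,\|f\|_2$ for $|z|^2\le3/4$. On the circle $|z|^2=3/4$ we also have $|1-2z^2|\ge1/2$, so
$$\Big|\frac{\tilde F}{1-2z^2}-1\Big|\le\sqrt3\,\big(\|a\|_2+4\|b\|_2\big)\le\sqrt{51\,(\|a\|_2^2+\|b\|_2^2)}<1 .$$
By Rouché's theorem $\tilde F$ has a zero $z_0$ with $|z_0|^2<3/4$. It must be a zero of $1-z\bar G_{21}/2$. Therefore $|z_0(\bar G_{21}-G_{21})(z_0)|=2|d(z_0)|\ge5/4$, and
$$\|\bar G_{21}-G_{21}\|_2\ge\frac5{4\sqrt3}>0.7,\qquad\text{while }\|G_{21}\|_2=1 .$$
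In every set of stable models that contains (6), the asymptotic relative error thus exceeds 70%. Since the modules in (6) are strictly proper, this holds whether or not direct feedthrough is parametrized.

**Example 3.** Since $\mu(1/\sqrt2)=\pi/2$, a peak coherence of $\tanh(\pi/2)\approx0.92$ limits the poles of the noise model to $|q|\le\sqrt2$. For $\rho=0.5$, (5) limits their modulus to about $1.001$. Weak correlation does not exclude instability, but it confines the unstable poles to a thin neighborhood of the unit circle.

## VIII. CONCLUSIONS

A blocking node preserves the target module in the optimal predictor, but it need not preserve stability of the noise model. For the single-output, full input setup, the unstable poles obey a sharp bound in terms of the peak coherence. The direct method with a stable noise model can fail precisely when active blocking is combined with a loop through the output node, and larger model orders do not cure this failure. Allowing the inverse noise model to be non-minimum-phase restores consistency. Setups with several predicted outputs are not covered by the present analysis.

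## APPENDIX I: PROOF OF PROPOSITION 1

The process $e=W[\,v_j\ \ \breve v_{\mathcal B}^T\,]^T$ is white with unit covariance. Put $\xi=e_j/W_{jj}(0)$. Substitute $v_j=w_j-G_{j\mathcal A}w_{\mathcal A}$ and $\breve v_{\mathcal B}=P_{\mathcal{BD}}w_{\mathcal D}$. Since $P_{\mathcal Bi}=0$, this gives (4).

Because $P$ and $P^{-1}$ are stable and $P(0)=I$, the variables available to the predictor span the same space as $v_j$ up to time $t-1$ together with $\breve v_{\mathcal D}$ up to time $t$. The variable $e_j(t)$ is orthogonal to this space, since $\tilde H_{\mathcal Bj}(0)=0$ and $\breve v_{\mathcal A}$ is uncorrelated with $e$. As $F^0$ is monic, $\xi$ is the prediction error.

The filters are unique because $\Phi>0$. The claim on the zeros follows from $W_{jj}=\det\tilde H_{\mathcal{BB}}/\det\tilde H$. Finally, $\varepsilon=\xi$ is equivalent to $\bar H=1/F^0$ and $\bar G=K^0/F^0$. $\square$

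## APPENDIX II: PROOF OF PROPOSITION 2

Put $\alpha=[\Psi^{-1}]_{jj}$ and $\Gamma=\Phi_{\breve v_{\mathcal A}}^{-1}$. In the order $(j,\mathcal B,\mathcal A)$, columns $j$ and $i$ of $P$ are $(1,0,-g)$ and $(-G_{ji},0,P_{\mathcal Ai})$. From $\Phi^{-1}=P^*\operatorname{diag}(\Psi^{-1},\Gamma)P$ and $J_i=-[\Phi^{-1}]_{ji}/[\Phi^{-1}]_{jj}$ we obtain
$$J_i-G_{ji}=\frac{g^*\Gamma\,(P_{\mathcal Ai}-gG_{ji})}{\alpha+g^*\Gamma g}. \tag{7}$$

*One in-neighbor.* Let $\mathcal A=\{i\}$ and $d=P_{ii}-gG_{ji}$. Since $\det P=d\det P_{\mathcal{BB}}$, the function $1/d$ is stable. By (7), on $\mathbb T$,
$$\frac{(J_i-G_{ji})\,g}{d}=\frac{\Gamma|g|^2}{\alpha+\Gamma|g|^2}. \tag{8}$$
If $J_i\in H^2$, the left side is in $H^2$ and vanishes at the origin, so its mean over $\mathbb T$ is zero. The right side is nonnegative, and hence $g=0$.

*One network with noncausal $J_i$.* Let $j$ lie on a loop. By Assumption 2, the first measured node after $j$ on this loop is some $a\in\mathcal A$. On the path from $j$ to $a$, take the first module equal to $z(1+z^3)/4$ and the others equal to $z$. Take $G_{ji}=z$, all remaining modules zero, and $\Phi_v=I$.

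The only possible loop has gain at most $1/2$, so Assumption 1 holds. Moreover $\alpha=1$, $\Gamma$ is constant and diagonal, $P_{\mathcal Ai}$ is the $i$th unit vector, and only the entry $g_a$ of $g$ is nonzero.

If $a=i$, the argument based on (8) applies with $d=1-zg_a$. If $a\neq i$, then (7) gives
$$J_i-G_{ji}=-zf,\qquad f=\frac{\Gamma_{aa}|g_a|^2}{1+\Gamma_{aa}|g_a|^2}.$$
As $f$ is real on $\mathbb T$, $zf\in H^2$ would make $f$ a trigonometric polynomial of degree at most one. But $f$ is not identically zero and has three zeros on $\mathbb T$. In both cases some Fourier coefficient of $J_i$ with negative index is nonzero.

*Genericity.* The filter $J_i$ depends continuously on the network, so noncausality is an open property. For density, let $(G',I)$ be the network just constructed, and let $(G,\Phi_v)$ be arbitrary. Consider the family
$$\big(G(sz)+G'(s'z),\ (1-u)\Phi_v+uI\big).$$
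It satisfies Assumption 1 on a connected open neighborhood in $\mathbb R^3$ of the polygonal path
$$(s,s',u):\quad(1,0,0)\to(0,0,0)\to(0,0,1)\to(0,1,1).$$
The Fourier coefficient found above is real analytic on this neighborhood and nonzero at the end point. It therefore cannot vanish on any neighborhood of the starting point. $\square$

## APPENDIX III: PROOFS OF PROPOSITION 3 AND THEOREM 1

For a stable model write $F=1/\bar H$ and $K=F\bar G$, so that $\varepsilon=Fw_j-Kw_{\mathcal D}$.

**Proof of Proposition 3.** Define the stable row $X=[\,1\ \ {-\bar G}\,]P^{-1}$. Then $\varepsilon=FX\breve v$. Columns $j$ and $i$ of $XP=[\,1\ \ {-\bar G}\,]$ give
$$X_j=1+X_{\mathcal A}g,\qquad G_{ji}-\bar G_{ji}=X_{\mathcal A}(P_{\mathcal Ai}-gG_{ji}). \tag{9}$$
Thus $X_j$ is monic. Replacing row $j$ of $P$ multiplies its determinant by $X_j$, so $1/X_j$ is stable for a non-destabilizing model. Consequently
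$$\varepsilon'=FX_j\,\big[\,v_j+X_j^{-1}X_{\mathcal B}\breve v_{\mathcal B}\,\big]$$
is the prediction error of a stable, non-destabilizing model. Its target entry is $G_{ji}$, because $P_{\mathcal Bi}=0$ and $P_{\mathcal Bj}=0$.

The difference $\varepsilon-\varepsilon'=FX_{\mathcal A}\breve v_{\mathcal A}$ is uncorrelated with $\varepsilon'$. Hence $V$ decreases by at least a fixed positive multiple of $\|FX_{\mathcal A}\|_2^2$. The claim follows from (9). $\square$

For Theorem 1 we use two classical facts [18]. Every nonzero function in $H^1$ has an inner–outer factorization, unique up to constants, whose inner factor is a Blaschke product times a singular inner function. By Beurling's theorem, the polynomial multiples of an outer function in $H^2$ are dense in $H^2$. The appearance of singular factors below is familiar from other extremal problems for zero-free functions [15].

**Lemma 1.** Let $F\in H^2$ have a nonconstant singular inner factor. Suppose that $F\cdot(R_1-f)=R_2$ almost everywhere on $\mathbb T$, with $R_1,R_2$ rational and $f\in H^2$. Then $R_1=f$.

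**Proof:** Let $p$ be a common denominator of $R_1$ and $R_2$. Then $F\cdot(pR_1-pf)=pR_2$ is an identity in $H^1$. If $R_1\ne f$, the left side is nonzero and has a nonconstant singular inner factor. The right side is a polynomial, whose inner factor is a finite Blaschke product. This is a contradiction. $\square$

**Proof of Theorem 1.**

*Step 1: limits of minimizing sequences.* Extend $V$ to all $H^2$ rows $(F,K)$. Since $\Phi$ is bounded and positive definite, $V^{1/2}$ is an equivalent Hilbert norm. Let
$$\mathcal F=\{F\in H^2:\ F(0)=1,\ F\text{ has no zero in }\mathbb D\}.$$
The pairs that come from stable models are dense among the pairs with $F\in\mathcal F$. To see this, replace $F$ by $F(rz)$ with $r<1$, and then by a long Taylor polynomial of $F(rz)$, which has no zeros in $|z|\le1$. Approximate $K$ by polynomials as well. Hence $V_*$ is also the infimum of $V$ over all pairs with $F\in\mathcal F$.

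A minimizing sequence is bounded, so each of its subsequences has a further subsequence with a weak limit $(F,K)$. The convergence is locally uniform in $\mathbb D$, and Hurwitz's theorem gives $F\in\mathcal F$. Weak lower semicontinuity gives $V(F,K)=V_*$. The norms therefore converge, and the convergence is strong.

Since $F\ne0$ almost everywhere on $\mathbb T$, a further subsequence satisfies
$$\bar G_{ji}\to K_i/F\quad\text{a.e. on }\mathbb T\text{ and locally uniformly in }\mathbb D. \tag{10}$$
For the rest of the proof, $(F,K)$ is such a limit and $\varepsilon=Fw_j-Kw_{\mathcal D}$. As $K$ is unconstrained,
$$\mathbb E\,\varepsilon(t)w_{\mathcal D}(t-\tau)=0,\qquad\tau\ge0. \tag{11}$$

*Step 2: part 1.* If $F^0\in\mathcal F$, then $(F,K)=(F^0,K^0)$, so $K_i=FG_{ji}$.

If $j$ lies on no loop, then $g=0$. Hence $\breve v_{\mathcal D}=P_{\mathcal{DD}}w_{\mathcal D}$, with $P_{\mathcal{DD}}$ stably invertible. By (11), $(K-FG_{j\mathcal D})w_{\mathcal D}$ is the projection of $Fv_j$ on the present and past of $\breve v_{\mathcal D}$. This projection involves only $\breve v_{\mathcal B}$. Since $P_{\mathcal Bi}=0$, we again have $K_i=FG_{ji}$.

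In both cases every limit (10) equals $G_{ji}$. This proves convergence in measure.

From here on, assume the hypotheses of part 2.

*Step 3: $F$ has a singular inner factor.* Let $h$ be a real polynomial with $h(0)=0$. Then $F(1+sh)\in\mathcal F$ for all small real $s$, so optimality gives $\mathbb E[\varepsilon\cdot(Fhw_j)]=0$.

If $F$ were outer, the functions $Fh$ would be dense in $zH^2$. Then $\varepsilon(t)$ would be orthogonal to the past of $w_j$. Together with (11), this would give $\varepsilon=\xi$ and $F=F^0$, which is impossible because $F^0\notin\mathcal F$. So $F$ is not outer. Having no zeros in $\mathbb D$, it has a nonconstant singular inner factor.

*Step 4: $FJ-K$ is rational.* Write $\Phi_{\mathcal{DD}}=UU^*$ with $U$ and $U^{-1}$ rational and stable. By (11), the Fourier series of $(FJ-K)\Phi_{\mathcal{DD}}$ contains only negative powers of $z$. After multiplication by $U^{-*}$, the same holds for $(FJ-K)U$.

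Since $KU\in H^2$, it follows that $(FJ-K)U$ is the negative-power part of $FJU$. The row $JU$ is rational with no poles on $\mathbb T$. This negative-power part is therefore the sum of the principal parts of $FJU$ at its finitely many poles in $\mathbb D$, and so it is rational. Thus
$$FJ_i-K_i=R\quad\text{with }R\text{ rational}.$$
If $K_i=Ff$ for some $f\in H^2$, then Lemma 1 gives $J_i=f$. This contradicts noncausality of $J_i$. Hence
$$K_i/F\notin H^2. \tag{12}$$

*Step 5: conclusion.* Suppose that $\|\bar G_{ji}\|_2$ is bounded along a subsequence. Applying Step 1 to this subsequence gives a limit (10) in $H^2$, contradicting (12). This proves (a).

If $K_i/F=G_{ji}$ on a set of positive measure, then the $H^2$ function $K_i-FG_{ji}$ vanishes identically. This contradicts (12) and proves (b).

Along a subsequence of non-destabilizing models, Proposition 3 gives $c\,\|\bar H^{-1}(\bar G_{ji}-G_{ji})\|_2^2\le V-V_*\to0$. Its limits satisfy $K_i=FG_{ji}$, again contradicting (12). This proves (c). $\square$

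## APPENDIX IV: PROOF OF THEOREM 2

The proof bounds a relative gain of the noise filter, in the spirit of [16]. It then applies the Schwarz lemma after a conformal map, as is done for gain margins in [17].

For $t>0$, let $E_t=\{s:\ |s|+|1-s|<\cosh t\}$. This is the interior of an ellipse with foci $0$ and $1$. Let $\varphi_t$ map $E_t$ conformally onto $\mathbb D$, with $\varphi_t(1)=0$ and $x_t:=\varphi_t(0)>0$.

By symmetry $\varphi_t$ is real on the real axis, so it maps $[0,1]$ onto $[0,x_t]$. The map $u\mapsto\frac12+\frac14(u+u^{-1})$ takes $1<|u|<e^t$ conformally onto $E_t\setminus[0,1]$. Hence
$$\mu(x_t)=t. \tag{13}$$

*The bound.* Put $t=\operatorname{artanh}\rho$ and $S=\tilde H_{jj}W_{jj}$. We have $\sum_k\tilde H_{jk}W_{kj}=1$ and $W_{\mathcal Bj}(0)=0$, so $S(0)=1$. Also $S(z_0)=0$. On $\mathbb T$, the Cauchy–Schwarz inequality and the Schur complement formula give
$$
\begin{aligned}
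|S|+|1-S|&\le\sum_k|\tilde H_{jk}||W_{kj}|\\
&\le\sqrt{\Psi_{jj}\,[\Psi^{-1}]_{jj}}\le(1-\rho^2)^{-1/2}=\cosh t .
\end{aligned}
$$
The function $|S|+|1-S|$ is subharmonic, so it is at most $\cosh t$ in $\mathbb D$. Since $S$ is nonconstant, its image is open. Thus $t>0$ and $S(\mathbb D)\subset E_t$.

The Schwarz lemma for $\varphi_t\circ S$ gives $x_t\le|z_0|$. By (13), $\mu(|z_0|)\le t$, which is (5).

*Sharpness for two disturbances.* Put $t=\mu(x)$ and $t'=\operatorname{artanh}\rho'>t$. The function $\varphi_t^{-1}$ has real Taylor coefficients and takes the values $1$ at $0$ and $0$ at $x$. It extends continuously to $\mathbb T$, which it maps onto the boundary of $E_t$.

Approximate it uniformly by its Fejér means, and correct the value at $x$ by a small multiple of $z$. This gives a real polynomial $S$ with $S(0)=1$ and $S(x)=0$ such that, on $\mathbb T$,
$$S\notin\{0,1\},\qquad |S|+|1-S|<\cosh t'.$$
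For a real polynomial $h$ without zeros in $|z|\le1$, define
$$\tilde H=\begin{bmatrix}1&h\\(S-1)/h&S\end{bmatrix},\qquad
W=\tilde H^{-1}=\begin{bmatrix}S&-h\\(1-S)/h&1\end{bmatrix}.$$
Both matrices are stable and $\tilde H_{21}(0)=0$. The spectrum $\Psi_0=\tilde H\tilde H^*$ therefore has $F^0=S$. Furthermore
$$[\Psi_0]_{11}[\Psi_0^{-1}]_{11}=(1+|h|^2)\Big(|S|^2+\frac{|1-S|^2}{|h|^2}\Big).$$
If $|h|^2=|1-S|/|S|$, the right side equals $(|S|+|1-S|)^2$. The function $|1-S|/|S|$ is positive, continuous and even in the frequency. By the Weierstrass and Fejér–Riesz theorems it can be approximated uniformly by $|h|^2$, with $h$ as required. For a close approximation the right side is below $\cosh^2t'$ on $\mathbb T$, so $\Psi_0$ has peak coherence below $\rho'$.

*Realization in the network.* All in-neighbors of $j$ are measured, so only $j$ feeds $j$. Active blocking thus provides a node $k\leftrightarrow j$ that feeds some $b\in\mathcal B$ along a path of length $\ell\ge0$.

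Set the modules on this path equal to $z$ and all other modules to zero. Give $(v_j,z^\ell v_k)$ the spectrum $\Psi_0-\operatorname{diag}(0,\ell\delta)$, which is positive definite for small $\delta>0$. Let all other disturbances be white, mutually uncorrelated and uncorrelated with this pair. Give them variance $\delta$ on the other $\ell$ nodes of the path, and variance one elsewhere.

This network satisfies Assumption 1. Up to ordering it has $\Psi=\operatorname{diag}(\Psi_0,I)$, so $F^0(x)=0$ and $\rho<\rho'$. $\square$
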